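# On repeated shrinkage in the subspace iteration algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrink-and-expand technique accelerates a block eigensolver by alternately discarding and restoring Ritz vectors. We ask how much Hermitian subspace iteration can gain if vectors are discarded several times and never restored. We work in exact arithmetic with a positive definite iteration matrix.

Suppose that the eigenvalues are simple and the order of the matrix is at least twice the initial block size. For almost every initial guess, we determine the eigenvector error of every shrinkage schedule, up to a factor independent of the schedule. It follows that $r$ shrinkages are asymptotically at most $2^r$ times faster than the best fixed block size, and this bound is sharp. If the cost of an iteration is linear or quadratic in the block size and ranges over a factor $\kappa\ge2$, the largest speedup over all spectra and schedules is
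$$\Theta\Bigl(2^{\sqrt{2\log_2\kappa}}\big/\sqrt{\log_2\kappa}\Bigr).$$
We also prove a non-asymptotic bound that allows multiple eigenvalues. For geometrically decaying spectra and Gaussian initial guesses, it yields schedules whose number of correct digits is superlinear in the budget of matrix–vector products.

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, and suppose that its $k$ smallest eigenpairs are wanted. The subspace iteration (SI) algorithm repeatedly multiplies a block of $b\ge k$ vectors by a matrix $B$, such as $A^{-1}$, and extracts approximations by the Rayleigh–Ritz process. If $\sigma_1\ge\dots\ge\sigma_n>0$ are the eigenvalues of $B$, the error decays like $(\sigma_{b+1}/\sigma_k)^t$ after $t$ iterations [4, Chapter 14], [5]. A larger block needs fewer iterations, each of which costs more.

Liu, Shan, and Shao [2] noticed that fast convergence survives for a while after a large block is cut down to its best Ritz vectors. Liu, Ma, and Shao [1] turned this *shrinkage* into a general technique, in which an *expansion* periodically restores the discarded vectors. They report savings of 20% to 30%. Their analysis bounds the convergence factor of the first iteration after a shrinkage, assuming that the appended vectors are much more accurate than the current ones.

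A shrinkage needs no storage for the discarded vectors, and it can be applied again to a block that has already been shrunk. This suggests the following question.

> If the block size may only decrease, how much faster can SI be than with the best fixed block size?

Apart from [1, 2], the closest earlier work is by Zhao [3]. For a fixed block size $l$, Zhao shows that the component of the $i$th Ritz vector along the $p$th eigenvector, $p\le l$, $p\ne i$, decays like $(\sigma_{l+1}^2/(\sigma_i\sigma_p))^t$. This is the product of the errors of two Ritz vectors. The product structure is the mechanism behind our results, and it essentially explains a single shrinkage. After that shrinkage, however, the subspace is no longer a fixed generic subspace multiplied by $B^t$. Several error components can be of equal size, and their contributions to the next shrinkage could cancel. We are not aware of an earlier analysis of successive shrinkages.

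Our contributions are as follows. The first two assume simple eigenvalues and $n\ge2l$, where $l$ is the initial block size.

1. For almost every initial guess, we determine the whole convergence curve of every schedule up to a constant factor (Theorem 3). The curve is given by a *doubling rule*, under which the gains of successive shrinkages multiply.
2. We find the largest possible asymptotic speedup over the best fixed block size (Theorem 4). For $r$ shrinkages, the supremum is $2^r$. For a given cost ratio $\kappa$ between the largest and smallest blocks, it has order $2^{\sqrt{2\log_2\kappa}}/\sqrt{\log_2\kappa}$, under a mild condition on the cost model. For a given spectrum, the optimal speedup is the value of a linear program (Proposition 5).
3. Without assuming simple eigenvalues, we give explicit constants for the squaring of a small error by one shrinkage and some further iterations (Theorem 7). For geometrically decaying spectra and Gaussian initial guesses, this makes the number of correct digits superlinear in the work (Theorem 8).

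Our schedules take few steps on expensive levels and many on cheap ones, as cascadic multigrid does [7]. The factor $2^{\sqrt{2\log_2\kappa}}$ arises from a similar balance in Toom–Cook multiplication [8, Section 4.3.3].

Section 2 fixes the notation, and Section 3 describes the algorithm and the doubling rule. Section 4 explains the rule on an example. Section 5 states the results, whose longer proofs are in the appendices.

## 2 Preliminaries on subspace iteration

Let $A$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Let $B=f(A)$, where $f$ is positive and strictly decreasing on the spectrum of $A$, and put $\sigma_i=f(\lambda_i)$. Ritz pairs are always taken with respect to $A$ and sorted in ascending order.

For positive definite $A$, the choice $B=A^{-1}$ is the zero-shift SI algorithm of [1]. The choice $A=-B$ is SI for the largest eigenvalues of a positive definite $B$, as analyzed in [1, Section 5].

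We write all vectors in the basis $v_1,\dots,v_n$, and put $V_d=[v_1,\dots,v_d]$. Arithmetic is exact, and $\log$ means $\log_2$. For $k\le b<n$, define
$$a(b)=\log(\sigma_k/\sigma_{b+1}).$$
This is the asymptotic number of bits that the $k$th Ritz vector gains per iteration with fixed block size $b$.

## 3 The repeated shrinkage technique

### 3.1 A general framework

A *schedule* with $r\ge0$ shrinkages consists of integers
$$l=b_0>b_1>\dots>b_r\ge k,\qquad 0=t_0\le t_1\le\dots\le t_{r+1}=N,\qquad N\ge1.$$

> **Algorithm 1.** SI with repeated shrinkage.
>
> **Input:** $A$, $B$, an initial guess $X^{(0)}\in\mathbb C^{n\times l}$, and a schedule.
>
> 1. Set $X\gets X^{(0)}$.
> 2. For $j=0,1,\dots,r$:
>    - if $j\ge1$, replace $X$ by the first $b_j$ Ritz vectors in its range;
>    - repeat $t_{j+1}-t_j$ times: replace $X$ by an orthonormal basis of the range of $BX$.
> 3. Return the first $k$ Ritz vectors $x_1,\dots,x_k$ in the range of $X$.

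For $t_j\le t\le t_{j+1}$, let $\mathcal S_j(t)$ be the $b_j$-dimensional search space after $t$ iterations in total. Further Rayleigh–Ritz steps between shrinkages would only change its basis.

Let $w(b)>0$ be the cost of one iteration with block size $b$, and assume that $w$ is strictly increasing. For example, $w(b)=b$ counts matrix–vector products, and a term in $b^2$ accounts for orthogonalization. The work of a schedule is
$$W=\sum_{j=0}^r w(b_j)(t_{j+1}-t_j).$$

### 3.2 The doubling rule

Starting from $y_0=0$, define for $j=0,\dots,r$
$$L_j(t)=2y_j+a(b_j)(t-2t_j),\qquad \phi_j=\min\{L_0,\dots,L_j\},\qquad y_{j+1}=\phi_j(t_{j+1}),\tag{1}$$
and put $\phi=\phi_r$. We shall prove that $\phi(t)$ is the number of correct bits after $t$ iterations, up to a bounded term.

Rule (1) can be drawn by hand. At each shrinkage, double both coordinates of the current point $(t_j,y_j)$ of the curve. Through the doubled point, draw a line with the slope of the new block size. The curve is the lower envelope of these lines.

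**Lemma 1.** *Let $1\le j\le r$. Every line through $(2t_j,2y_j)$ with slope at most $a(b_{j-1})$ lies on or above $\phi_{j-1}$ on $[0,2t_j]$, and is nonnegative at $0$. Moreover, $\phi$ is nondecreasing, and $\phi(t_j)=y_j$ for $0\le j\le r+1$.*

*Proof.* Choose $i<j$ with $y_j=L_i(t_j)$. By induction $L_i(0)\ge0$, so $2y_j=L_i(2t_j)+L_i(0)\ge L_i(2t_j)$. The given line has slope at most that of $L_i$, so it lies on or above $L_i$ on $[0,2t_j]$. In particular, $\phi_j=\phi_{j-1}$ on $[0,2t_j]$, which gives $\phi(t_j)=y_j$. Finally, all slopes are nonnegative. ∎

Definition (1) also makes sense for real times. Both $\phi(N)$ and $W$ are continuous and homogeneous of degree one in $(t_1,\dots,t_{r+1})$. By dilating and rounding, the supremum of $\phi(N)/W$ is therefore the same for real and integer times.

## 4 An illustrative example for the convergence of repeated shrinkage

This section ignores constant factors; Section 5 justifies its conclusions. Take $k=1$, $\sigma_i=2^{1-i}$, $n\ge18$, and $w(b)=b$. Then $a(b)=b$, so every fixed block size gains one bit per matrix–vector product.

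We use nine vectors up to time $T$, five up to time $2T$, and one up to time $6T$. An entry $e$ in the table means that the first Ritz vector has a component of size $2^{-eT}$ along $v_p$.

| time | $p=2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $T$ | 17 | 16 | 15 | 14 | 13 | 12 | 11 | 10 | **9** |
| $2T$ | 34 | 32 | 30 | 28 | **18** | **18** | **18** | **18** | **18** |
| $6T$ | **38** | 40 | 42 | 44 | **38** | 42 | 46 | 50 | 54 |

### 4.1 Why the first shrinkage costs no accuracy until time $2T$

At time $T$, the $i$th Ritz vector has error $2^{-(10-i)T}$. By the product structure, its component along $v_p$, $p\le9$, $p\neq i$, is $2^{-(20-i-p)T}$. For $i\le5<p$, the next $T$ iterations multiply this by $2^{-(p-i)T}$. At time $2T$, the $i$th error is thus $2^{-(20-2i)T}$, as it would have been with all nine vectors.

### 4.2 Why the second shrinkage gains again

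The Rayleigh–Ritz process at time $2T$ forms products of errors that have already been squared. This gives the entries $38-2p$ in the second row. The components along $v_6,v_7,\dots$ are much larger, but the power method removes them at five or more bits per product.

In total we obtain $38T$ bits from $9T+5T+4T=18T$ products. The speedup $19/9$ is more than any single shrinkage can give.

## 5 Detailed convergence analysis of repeated shrinkage

In Sections 5.1–5.3, we assume that **the eigenvalues of $A$ are simple and $n\ge2l$**. We first analyze one shrinkage, then follow a whole schedule, and finally optimize over schedules.

### 5.1 To describe one shrinkage

The following form of the product structure in [3] holds for any subspace close to the range of $V_b$.

**Lemma 2.** *Let $\mathcal S$ be the range of $\begin{bmatrix}I_b\\F\end{bmatrix}$, with Ritz vectors $x_1,\dots,x_b$. Write $F=[f_1,\dots,f_b]$, $\eta_i=\|f_i\|_2$, $\eta=\|F\|_F$, and $\Lambda_\perp=\operatorname{diag}(\lambda_{b+1},\dots,\lambda_n)$. As $\eta\to0$, the following hold with constants depending only on $A$.*

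*(a) Both $\operatorname{dist}(v_i,\mathcal S)$ and $\sin\angle(v_i,x_i)$ equal $\eta_i(1+O(\eta^2))$.*

*(b) Let $b'<b$, and split $F=[F_1,F_2]$ after column $b'$. Then $x_1,\dots,x_{b'}$ span the range of*
$$\begin{bmatrix}I_{b'}\\K\\F_1+F_2K\end{bmatrix},\qquad K_{pi}=-\frac{f_p^*(\Lambda_\perp-\lambda_iI)f_i}{\lambda_p-\lambda_i}+O(\eta^2\eta_p\eta_i),\quad i\le b'<p\le b.\tag{2}$$

*Proof.* See Appendix A.

### 5.2 To determine the convergence curve

**Theorem 3.** *Assume that $A$ has simple eigenvalues and $n\ge2l$. For almost every $X^{(0)}\in\mathbb C^{n\times l}$, there is a constant $C=C(A,B,X^{(0)})$ such that, for every schedule and every $i\le k$,*
$$C^{-1}\Bigl(\frac{\sigma_k}{\sigma_i}\Bigr)^{N}2^{-\phi(N)}\le\operatorname{dist}\bigl(v_i,\mathcal S_r(N)\bigr)\le\sin\angle(v_i,x_i)\le C\Bigl(\frac{\sigma_k}{\sigma_i}\Bigr)^{N}2^{-\phi(N)}.$$

*Proof.* See Appendix B.

No warm-up is required, and shrinkages may be arbitrarily close together. The lower bound holds because the leading terms of the inner product in (2) acquire a common phase, which rules out cancellation.

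### 5.3 To compare with the best fixed block size

The best fixed block size gains
$$\gamma=\max_{k\le b\le l}\frac{a(b)}{w(b)}$$
bits per unit of work. By Theorem 3, a schedule delivers $\phi(N)+O(1)$ bits, and the best fixed block size needs work $\phi(N)/\gamma+O(1)$ to match it. We therefore define the asymptotic *speedup* of a schedule as
$$S=\frac{\phi(N)}{\gamma W}.$$

**Theorem 4.** *Let $\kappa=w(l)/w(k)\ge2$ and $R=\sqrt{2\log\kappa}$.*

*(a) Every schedule with $r$ shrinkages satisfies*
$$S\le2^r\qquad\text{and}\qquad S\le C_0\,\frac{2^R}{R},$$
*where $C_0$ is an absolute constant.*

*(b) Suppose that $w(b+1)\le4w(b)$ for $k\le b<l$, and that $a(b)\ge\gamma w(b)/\Gamma$ for $k\le b\le l$ and some $\Gamma\ge1$. Let $r\ge1$ and $Q\ge1$ satisfy*
$$(4Q)^r\,2^{r(r+1)/2}\le\kappa.\tag{3}$$
*Then the supremum of $S$ over schedules with $r$ shrinkages is at least $2^r/(\Gamma(1+r/Q))$.*

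*(c) Under the assumptions on $w$ and $a$ in (b), the supremum of $S$ over all schedules is at least $2^R/(32\Gamma R)$.*

*Proof.* See Appendix C.

The condition on $w$ holds for $w(b)=c_1b+c_2b^2$ with $c_1,c_2\ge0$. The spectrum $\sigma_{b+1}=2^{-w(b)}\sigma_k$ has $\Gamma=1$; for $k=1$ and $w(b)=b$, so does every geometric spectrum. Thus the second bound in (a) is sharp up to an absolute constant. Letting $\kappa$ and $Q$ tend to infinity shows that $2^r$ cannot be replaced by a smaller number.

The speedup without expansion is therefore unbounded, but it grows more slowly than every positive power of $\kappa$. For a particular spectrum, it can be computed exactly.

**Proposition 5.** *Put $r=l-k$, $b_j=l-j$, and $t_0=y_0=0$. The supremum of $S$ over all schedules is the maximum of $y_{r+1}$ over real $t_j,y_j$ subject to*
$$0\le t_1\le\dots\le t_{r+1},\qquad \gamma W=1,\qquad y_j\le2y_i+a(b_i)(t_j-2t_i)\quad(0\le i<j\le r+1).$$

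*Proof.* By Lemma 1, splitting a shrinkage into simultaneous shrinkages by one vector changes neither $\phi(N)$ nor $W$. The same is true of adding shrinkages at time $N$. So we may assume $b_j=l-j$. For fixed times, induction shows that the constraints force $y_j\le\phi(t_j)$, and equality for all $j$ is feasible. ∎

The speedup stays bounded if the efficiency $a(b)/w(b)$ falls off like a power of the cost.

**Proposition 6.** *If $a(b)\le\Gamma\gamma\,w(k)^\beta w(b)^{1-\beta}$ for $k\le b\le l$, where $0<\beta\le1$, then every schedule has $S\le4^{1/\beta}\Gamma$.*

*Proof.* See Appendix C.

**Remark 1.** Inverse iteration for an elliptic operator is modeled by $\sigma_i=i^{-\alpha}$. Let $w(b)=b$ and $l\ge2k$. Then $\gamma\ge\alpha/(2k)$ and $a(b)\le\alpha\log(2b/k)\le4\gamma\sqrt{kb}$. Proposition 6 bounds the speedup independently of $k$, $l$, and $\alpha$.

### 5.4 To remove the asymptotics

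The constant in Theorem 3 depends on the matrix and on the initial guess. We now give explicit bounds, and we drop the assumptions that the eigenvalues are simple and that $n\ge2l$. For a subspace $\mathcal S$ with orthogonal projector $P$, put
$$\varepsilon_d(\mathcal S)=\|(I-P)V_d\|_F.$$

**Theorem 7.** *Let $\mathcal X$ be spanned by the first $b$ Ritz vectors of a subspace $\mathcal S$, with ties broken arbitrarily. Let $b,d<n$ and $d'\le\min\{b,d\}$. Suppose that*
$$0<\delta\le\frac{\lambda_{b+1}-\lambda_{d'}}{\lambda_n-\lambda_1},\qquad \varepsilon_d(\mathcal S)\le\varepsilon\le\frac{\delta}{\sqrt6}.$$
*Then, for every integer $m\ge0$,*
$$\varepsilon_{d'}(B^m\mathcal X)\le\frac{6\varepsilon^2}{\delta^2}+\frac{4\varepsilon}{\delta}\Bigl(\frac{\sigma_{d+1}}{\sigma_{d'}}\Bigr)^m.$$

*Proof.* See Appendix D.

For $d'<b$, no gap between $\lambda_b$ and $\lambda_{b+1}$ is needed. The bound can be iterated even when the number of shrinkages grows with the budget.

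**Theorem 8.** *Let $A=-B$, and suppose that for some integer $D\ge1$,*
$$\sigma_{i+D}\le\sigma_i/2\qquad\text{and}\qquad\sigma_{i+1}\ge2^{-D}\sigma_i$$
*whenever the indices are at most $n$. Let the initial guess have independent standard complex Gaussian entries. There are $c,W_0>0$, depending only on $k$ and $D$, such that the following hold for $W_0\le W<n$.*

*(a) There are an initial block size and a schedule, depending only on $k$, $D$, and $W$, that use at most $W$ matrix–vector products, including those of the Rayleigh–Ritz steps, and achieve*
$$\log\frac1{\varepsilon_k(\mathcal S_r(N))}\ge c\,W\,\frac{2^{\sqrt{2\log W}}}{\sqrt{\log W}}$$
*with probability at least $1-2^{-cW}$.*

*(b) For each fixed block size $b$ and each $N\ge1$ with $bN\le W$, the subspace after $N$ iterations satisfies $\log(1/\varepsilon_k)\le(D+1)W$ with probability at least $1-2^{-W}$.*

*Proof.* See Appendix D.

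## 6 Conclusions and outlook

For simple eigenvalues and $n\ge2l$, the doubling rule describes every decreasing block size schedule of SI from almost every initial guess. Each shrinkage can double the number of digits obtained per unit of work. Further doublings need ever larger drops in block size, which leads to the sharp order $2^{\sqrt{2\log\kappa}}/\sqrt{\log\kappa}$.

The results are theoretical, and we report no numerical experiments. Only a few doublings fit into double precision, so large speedups require high accuracy as well as a wide range of block sizes. We have not optimized $C_0$. Our comparisons are also confined to SI: block Lanczos, which keeps its past iterates, is already known to converge superlinearly on decaying spectra [9].

The upper bounds of Theorem 4 do not cover schedules with expansions. The proofs also use the fact that the iteration does not mix eigencomponents. Whether the gains of successive shrinkages multiply in LOBPCG remains open.

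## Appendix A Proof of Lemma 2

The Ritz pairs come from the pencil $(\Lambda_b+F^*\Lambda_\perp F,\ I+F^*F)$, where $\Lambda_b=\operatorname{diag}(\lambda_1,\dots,\lambda_b)$. This is an $O(\eta^2)$ perturbation of $(\Lambda_b,I)$. Hence the $i$th Ritz value is $\theta_i=\lambda_i+O(\eta^2)$, and we may scale $x_i=\begin{bmatrix}c\\Fc\end{bmatrix}$ so that $c_i=1$. For $p\ne i$, row $p$ of the eigenvalue equation reads
$$(\lambda_p-\theta_i)c_p=-f_p^*(\Lambda_\perp-\theta_iI)Fc.$$
Thus $c_p=O(\eta_p\|Fc\|_2)$, and $Fc-f_i=\sum_{p\ne i}c_pf_p=O(\eta^2\|Fc\|_2)$. It follows that $Fc=f_i+O(\eta^2\eta_i)$, and then
$$c_p=-\frac{f_p^*(\Lambda_\perp-\lambda_iI)f_i}{\lambda_p-\lambda_i}+O(\eta^2\eta_p\eta_i)=O(\eta_p\eta_i).\tag{4}$$

These estimates give $\sin\angle(v_i,x_i)=\eta_i(1+O(\eta^2))$. The vector $\begin{bmatrix}-F^*f_i\\f_i\end{bmatrix}$ is orthogonal to $\mathcal S$, so
$$\frac{\eta_i}{\sqrt{1+\eta^2}}\le\operatorname{dist}(v_i,\mathcal S)\le\sin\angle(v_i,x_i).$$
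This proves (a).

For (b), collect the vectors $c$ for $i\le b'$ into $\begin{bmatrix}I+\Delta\\C_2\end{bmatrix}$, so that $K=C_2(I+\Delta)^{-1}$. By (4), $\Delta=YMY$ with $Y=\operatorname{diag}(\eta_1,\dots,\eta_{b'})$ and $M=O(1)$. Therefore
$$(I+\Delta)^{-1}-I=-YM(I+Y^2M)^{-1}Y$$
has $(m,i)$ entry $O(\eta_m\eta_i)$. Consequently $K_{pi}-(C_2)_{pi}=\sum_mO(\eta_p\eta_m^2\eta_i)$, and (4) gives (2). ∎

## Appendix B Proof of Theorem 3

Call a $b$-dimensional subspace *regular* if it is the range of $\begin{bmatrix}I_b\\G\end{bmatrix}$ and the first row of $G$ has no zero entry. We index the rows of $G$ by $b+1,\dots,n$. Multiplication by $B^{\pm1}$ preserves regularity, and a regular subspace contains none of $v_1,\dots,v_b$.

**Step 1. For almost every $X^{(0)}$, every subspace produced by every schedule is regular and has simple Ritz values.**

Let $\mathcal G_b$ be the Grassmannian of $b$-dimensional subspaces, which has real dimension $2b(n-b)$. For $b\le l$, let $\mathcal U_b\subset\mathcal G_b$ consist of the regular subspaces with simple Ritz values and $\dim(\mathcal S+A\mathcal S)=2b$.

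Each of these three conditions says that some real analytic function of a basis is nonzero, and each can be satisfied. For the second, take the range of $V_b$. For the third, take $\operatorname{span}\{v_1+v_2,\dots,v_{2b-1}+v_{2b}\}$. Hence $\mathcal U_b$ is open and has full measure.

For $b\ge2$, let $\Phi:\mathcal U_b\to\mathcal G_{b-1}$ discard the last Ritz vector. This map is real analytic. If $\Phi(\mathcal S)=\mathcal X$, then $\mathcal X+A\mathcal X$ has dimension $2b-2$, and the discarded vector is orthogonal to it. So every fiber of $\Phi$ lies in a manifold of real dimension
$$2(n-2b+1)=\dim\mathcal G_b-\dim\mathcal G_{b-1}.$$

On each component of $\mathcal U_b$, the differential of $\Phi$ attains its largest rank on an open set of full measure. By the constant rank theorem and the bound on the fibers, this rank is $\dim\mathcal G_{b-1}$. Thus $\Phi$ is a submersion almost everywhere, and preimages of null sets are null. The same holds for the diffeomorphism $\mathcal S\mapsto B\mathcal S$. Every search space is obtained by one of countably many compositions of these maps, which proves the claim. Fix such an $X^{(0)}$.

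**Step 2. A weight for each row.**

Scale $B$ so that $\sigma_k=1$, and put $E_j(t)=2^{-\phi_j(t)}$. Define
$$h_q=1\quad(q>l),\qquad h_p=E_{j-1}(t_j)^2\sigma_p^{-2t_j}\quad(b_j<p\le b_{j-1}).$$
For $b_j<p\le b_{j-1}$, the function $-\log(h_p\sigma_p^t)$ is the line through $(2t_j,2y_j)$ with slope $a(p-1)$. It equals $L_j$ if $p=b_j+1$. It is at least $L_j$ for $t\ge2t_j$, and by Lemma 1 it is at least $\phi_{j-1}$ for $0\le t\le2t_j$. By induction on $j$,
$$0<h_q\le1,\qquad E_j(t)=\max_{q>b_j}h_q\sigma_q^t\quad(t\ge0).\tag{5}$$

**Step 3. Reduction to a sequence of schedules.**

The middle inequality of the theorem is trivial. Suppose that no $C$ works for the other two. Then there is a sequence of schedules and indices $i$ along which the distance or the sine, divided by its predicted value $E_r(N)\sigma_i^{-N}$, tends to $0$ or $\infty$.

After passing to a subsequence, $i$, $r$, and all $b_j$ are constant, and each $t_j$ is either constant or tends to infinity. By Step 1, both ratios are finite and positive for each single schedule, so $N\to\infty$. Let $j_0\le r$ be the largest index for which $t_{j_0}$ is constant, and put $b_*=b_{j_0}$.

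All asymptotic notation now refers to this sequence. For complex $z$ and positive $y$, write $z\simeq y$ if $|z|=\Theta(y)$ and $\arg z\to0$. This relation is preserved by sums, products, conjugation, and the addition of $o(y)$ to $z$.

Put $\omega_{b_*+1}=1$ and $\omega_q=-1$ for $q\le b_*$. We claim that for $j_0\le j\le r$, the space $\mathcal S_j(t)$ is eventually the range of $B^t\begin{bmatrix}I\\G\end{bmatrix}$, where $G$ depends on $j$ and on the schedule, and for every column $i$,
$$G_{qi}=O(h_q)\quad(q>b_j),\qquad \omega_qG_{qi}\simeq h_q\quad(b_j<q\le b_*+1).\tag{6}$$

For $j=j_0$, the matrix $G$ and the weights $h_q$, $q>b_*$, are constant. By regularity, we can multiply $v_1,\dots,v_{b_*}$ by unimodular scalars to make row $b_*+1$ of $G$ positive. Then (6) holds.

**Step 4. The induction.**

Assume (6) for $j$, and put $t=t_{j+1}\to\infty$, $b=b_j$, and $E=E_j(t)$. Then $\mathcal S_j(t)$ is the range of $\begin{bmatrix}I\\F\end{bmatrix}$ with $F_{qi}=(\sigma_q/\sigma_i)^tG_{qi}$. Since the weights $h_q$ with $q>b_*$ are constant,
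$$h_q\sigma_q^t=o(h_{b_*+1}\sigma_{b_*+1}^t)=o(E)\qquad(q>b_*+1).\tag{7}$$
By (5)–(7), the column norms of $F$ satisfy
$$\eta_i=\Theta(E\sigma_i^{-t})=O\bigl((\sigma_{b+1}/\sigma_b)^t\bigr)\to0,\tag{8}$$
so Lemma 2 applies.

Suppose that $j<r$, and let $i\le b_{j+1}<p\le b$. Then
$$(\sigma_p\sigma_i)^t f_p^*(\Lambda_\perp-\lambda_iI)f_i=\sum_{q>b}(\lambda_q-\lambda_i)\,\sigma_q^{2t}\,\overline{G_{qp}}\,G_{qi}\simeq E^2.$$
Indeed, each term with $q\le b_*+1$ is $\simeq h_q^2\sigma_q^{2t}$, because $\lambda_q>\lambda_i$ and the two signs $\omega_q$ cancel. The other terms are $o(E^2)$ by (7). Since $\lambda_p>\lambda_i$, formulas (2) and (8) give $-K_{pi}\simeq E^2(\sigma_p\sigma_i)^{-t}$.

By (2), the matrix $G'$ for $\mathcal S_{j+1}$ has the new rows $G'_{pi}=(\sigma_i/\sigma_p)^tK_{pi}$. They satisfy
$$-G'_{pi}\simeq E^2\sigma_p^{-2t}=h_p.$$
Moreover, $h_p=\Theta(\eta_p^2)\to0$. So the old rows $q>b$ satisfy
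$$G'_{qi}=G_{qi}+\sum_{b_{j+1}<p\le b}G_{qp}G'_{pi}=G_{qi}+o(h_q).$$
This proves (6) for $j+1$.

Finally, for $j=r$, (8) and Lemma 2(a) show that both the distance and the sine are $\Theta(E_r(N)\sigma_i^{-N})$. This contradicts the choice of the sequence. ∎

## Appendix C Proofs of Theorem 4 and Proposition 6

*Proof of Theorem 4(a).* By (1),
$$y_{j+1}\le L_j(t_{j+1})\le2y_j+\gamma w(b_j)(t_{j+1}-t_j).$$
Hence $\phi(N)=y_{r+1}\le2^r\gamma W$.

For the second bound, rescale time so that $N=1$. Put $u(s)=\gamma w(b_j)$ for $t_j\le s<t_{j+1}$, and $M=\int_0^1u(s)\,ds=\gamma W$. For such $s$ and $j$, Lemma 1 and $\phi\le L_j$ give
$$\phi(t)\le2\phi(s)+a(b_j)t\le2\phi(s)+u(s)t\qquad(t\ge0).\tag{9}$$
Since $W\ge w(k)$, we also have
$$\phi(s)\le\gamma w(l)s\le\kappa Ms.\tag{10}$$

We apply (9) along a chain of times and average over shifts of the chain. Let
$$H=\lceil R\rceil+14\ge16,\qquad \nu=\lceil2\log H\rceil,\qquad J=H-\nu,\qquad \rho_m=2^{H-m}\,\frac{H-m}{H}.$$
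For $1\le m\le J$, we have $\rho_m\le\rho_{m-1}\le4\rho_m$ and $\rho_m\ge2^{(H-m)/2}$. Put $\tau_0=1$ and $\tau_m=\tau_{m-1}/\rho_m$.

For $x\in(0,1)$, define $s_0=1$ and $s_m=\tau_{m-1}\rho_m^{-x}$. Then $s_0/s_1=\rho_1^x$, and $s_{m-1}/s_m=\rho_{m-1}^{1-x}\rho_m^x$ for $m\ge2$. In both cases $s_{m-1}\le4\rho_ms_m$. Using (9) $J$ times and then (10), we obtain
$$\phi(1)\le\sum_{m=1}^J2^{m+1}\rho_m\,u(s_m)s_m+2^J\kappa M\tau_{J-1}.\tag{11}$$

Now integrate over $x$. We have
$$\int_0^1u(s_m)s_m\,dx=\frac1{\ln\rho_m}\int_{\tau_m}^{\tau_{m-1}}u(s)\,ds,\qquad \frac{2^{m+1}\rho_m}{\ln\rho_m}\le\frac4{\ln2}\cdot\frac{2^H}{H}\le6\cdot\frac{2^H}{H}.$$
The intervals $(\tau_m,\tau_{m-1})$ are disjoint, so the sum in (11) contributes at most $6M\,2^H/H$.

For the last term, use $H^H/H!\le e^H$ and $\nu(\nu+1)/2\le3H$, which holds for $H\ge16$. These give
$$\log\frac1{\tau_{J-1}}=\sum_{p=\nu+1}^{H-1}\Bigl(p-\log\frac Hp\Bigr)\ge\frac{H(H-1)}2-3H-H\log e\ge\frac{H^2}2-5H.$$
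Since $\kappa=2^{R^2/2}$ and $H(H-12)\ge R^2$, the last term in (11) is at most $M$. Therefore
$$S\le6\cdot\frac{2^H}{H}+1\le2^{18}\,\frac{2^R}{R}.\qquad∎$$

*Proof of Theorem 4(b).* Rescale $w$ so that $\gamma=\Gamma$. Then $a(b)\ge w(b)$, and $S$ is unchanged.

Put $b_r=k$. For $j=r,\dots,2$, let $b_{j-1}$ be the least integer with $w(b_{j-1})\ge Q2^jw(b_j)$. By minimality, $w(b_{j-1})\le4Q2^jw(b_j)$. Condition (3) therefore ensures that these integers exist below $l$, and that $b_0=l$ satisfies $w(b_0)\ge2Qw(b_1)$. Choose the real times
$$t_1=\frac1{w(b_0)},\qquad t_{j+1}=\frac{2^j}{w(b_{j-1})}\quad(1\le j\le r).$$
They satisfy $t_{j+1}\ge2t_j$.

We claim that $y_{j+1}\ge2^j$. This is clear for $j=0$. For $j\ge1$, induction gives $L_j(t_{j+1})\ge2y_j\ge2^j$. For $i<j$, Lemma 1 gives $L_i(0)\ge0$, so
$$L_i(t_{j+1})\ge a(b_i)t_{j+1}\ge w(b_{j-1})t_{j+1}=2^j.$$
This proves the claim, and hence $\phi(N)\ge2^r$. On the other hand,
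$$W\le\sum_{j=0}^rw(b_j)t_{j+1}=1+\sum_{j=1}^r\frac{2^jw(b_j)}{w(b_{j-1})}\le1+\frac rQ.\qquad∎$$

*Proof of Theorem 4(c).* Let $r=\lfloor R-\log R-3\rfloor$. If $r<1$, then $2^R/(32R)<1$, and the best fixed block size suffices. Otherwise (3) holds with $Q=r$, because
$$2\log\bigl((4r)^r2^{r(r+1)/2}\bigr)=r^2+2r\bigl(\log r+\tfrac52\bigr)\le\bigl(r+\log R+\tfrac52\bigr)^2\le R^2.\tag{12}$$
Part (b) then gives $\sup S\ge2^{r-1}/\Gamma\ge2^R/(32\Gamma R)$. ∎

*Proof of Proposition 6.* Again let $N=1$ and $M=\gamma W$. Since block sizes decrease, $w(k)\le W$ and $w(b_j)s\le W$ for $t_j\le s<t_{j+1}$. Thus $a(b_j)\le\Gamma Ms^{\beta-1}$. With $\rho=4^{1/\beta}\ge4$, the first inequality in (9) gives
$$\phi(\rho^{1-m})\le2\phi(\rho^{-m})+\Gamma M\rho\,4^{-m}\qquad(m\ge1).$$
By (10), $2^m\phi(\rho^{-m})\to0$. Multiplying by $2^{m-1}$ and summing yields $\phi(1)\le\Gamma M\rho$. ∎

## Appendix D Proofs of Theorems 7 and 8

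*Proof of Theorem 7.* Scale $A$ so that $\lambda_n-\lambda_1=1$. Then $\delta\le1$ and $\|A-\lambda_pI\|_2\le1$ for all $p$. Let $A_{\mathcal S}$ be the compression of $A$ to $\mathcal S$, and put
$$e_p=(I-P)v_p,\qquad g_p=(A_{\mathcal S}-\lambda_pI)Pv_p=-P(A-\lambda_pI)e_p.$$
Then $\|g_p\|_2\le\|e_p\|_2$. For $i\le d'$, define
$$\psi_i(\lambda)=\frac1{\max\{\lambda,\lambda_{b+1}\}-\lambda_i},\qquad z_i=Pv_i-\psi_i(A_{\mathcal S})g_i.$$
The function $\psi_i$ is bounded by $\delta^{-1}$ and has Lipschitz constant at most $\delta^{-2}$. In particular, $\|z_i-v_i\|_2\le2\|e_i\|_2/\delta$.

The function $1-\psi_i(\lambda)(\lambda-\lambda_i)$ vanishes for $\lambda\ge\lambda_{b+1}$. By Cauchy interlacing, every discarded Ritz value lies in this range. Hence $z_i\in\mathcal X$.

For every $p$,
$$v_p^*(z_i-v_i)=-e_p^*e_i-\psi_i(\lambda_p)(Pv_p)^*g_i-\bigl[(\psi_i(A_{\mathcal S})-\psi_i(\lambda_p)I)Pv_p\bigr]^*g_i.$$
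Since $v_p^*e_i=e_p^*e_i$, we have
$$(Pv_p)^*g_i=-(v_p-e_p)^*(A-\lambda_iI)e_i=e_p^*(A-\lambda_pI)e_i.$$
Expanding in Ritz vectors and using the Lipschitz bound shows that the vector in square brackets has norm at most $\delta^{-2}\|g_p\|_2$. Therefore
$$|v_p^*(z_i-v_i)|\le3\delta^{-2}\|e_p\|_2\|e_i\|_2.$$

Split the rows of $Z=[z_1,\dots,z_{d'}]$ after positions $d'$ and $d$, and call the blocks $I+\Delta_1$, $\Delta_2$, $\Delta_3$. We have shown that
$$\|\Delta_1\|_F,\ \|\Delta_2\|_F\le\frac{3\varepsilon^2}{\delta^2}\le\frac12,\qquad\|\Delta_3\|_F\le\frac{2\varepsilon}\delta.$$
The columns of $B^mZ(I+\Delta_1)^{-1}\operatorname{diag}(\sigma_1,\dots,\sigma_{d'})^{-m}$ lie in $B^m\mathcal X$, and its top block is $I$. Its other two blocks have Frobenius norms at most $2\|\Delta_2\|_F$ and $2\|\Delta_3\|_F(\sigma_{d+1}/\sigma_{d'})^m$. Comparing this matrix with $V_{d'}$ proves the theorem. ∎

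*Proof of Theorem 8.* Scale $B$ so that $\sigma_1=1$. Implied constants depend only on $k$ and $D$.

(a) Let $d_0$ be a large integer, and put $R=\sqrt{2\log(d_0/k)}$ and $r=\lfloor R-\log R-3\rfloor$. We take $d_0$ so large that $r\ge2D$. Define $d_r=k$ and $d_{j-1}=r2^jd_j$ for $j=r,\dots,2$. By (12), $d_0\ge2rd_1$. Set
$$l=D(3D+4)d_0,\qquad b_j=d_j+D\quad(j\ge1),\qquad t_1=1,$$
and
$$\delta=2^{-Dd_0},\qquad \bar\varepsilon_j=\frac{\delta^2}{10}\,2^{-2^jd_0}.$$
We shall choose the remaining times so that, with high probability,
$$\varepsilon_{d_j}\bigl(\mathcal S_j(t_{j+1})\bigr)\le\bar\varepsilon_j\qquad(0\le j\le r).\tag{13}$$

For $j=0$, we use the standard argument for Gaussian initial guesses [5, 6]. Split $X^{(0)}$ after row $l$ into $\Omega_1$ and $\Omega_2$, and let $\Sigma_\perp=\operatorname{diag}(\sigma_{l+1},\dots,\sigma_n)$. The first $d_0$ columns of $BX^{(0)}\Omega_1^{-1}$ show that
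$$\varepsilon_{d_0}(\mathcal S_0(1))\le\|\Sigma_\perp\Omega_2\|_F\,\|\Omega_1^{-1}\|_F/\sigma_{d_0}.$$
We have $\mathbb E\|\Sigma_\perp\Omega_2\|_F^2=\sum_{q>l}\sigma_q^2\le2D\sigma_{l+1}^2$. The norm of each row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. That distance is below $x$ with probability at most $x^2$. Hence, outside an event of probability at most $(2D+l)4^{-d_0}$,
$$\|\Sigma_\perp\Omega_2\|_F\le2^{d_0}\sigma_{l+1},\qquad\|\Omega_1^{-1}\|_F\le2^{d_0}\sqrt l.$$
Since $\sigma_{l+1}\le2^{-(3D+4)d_0}$ and $\sigma_{d_0}\ge2^{-Dd_0}$, the error is at most $\sqrt l\,2^{-(2D+2)d_0}$. This is at most $\bar\varepsilon_0$ for large $d_0$.

For $j\ge1$, let $m_j=t_{j+1}-t_j$ be the least integer with $(\sigma_{d_{j-1}+1}/\sigma_{d_j})^{m_j}\le\bar\varepsilon_{j-1}$. We have $\sigma_{d_j}-\sigma_{b_j+1}\ge\sigma_{d_j}/2\ge\delta$ and $\sigma_1-\sigma_n\le1$. So Theorem 7 applies with $d=d_{j-1}$, $d'=d_j$, and $b=b_j$. It bounds the new error by $10\bar\varepsilon_{j-1}^2/\delta^2=\bar\varepsilon_j$, which proves (13).

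It remains to count the products. Since $d_{j-1}\ge2rd_j\ge4D$,
$$\log\frac{\sigma_{d_j}}{\sigma_{d_{j-1}+1}}\ge\Bigl\lfloor\frac{d_{j-1}}{2D}\Bigr\rfloor\ge\frac{d_{j-1}}{4D}.$$
Also $\log(1/\bar\varepsilon_{j-1})=O(2^jd_0)$. Thus $m_j=O(2^jd_0/d_{j-1})$ and $b_jm_j=O(d_0/r)$. The iterations use $l+\sum_jb_jm_j=O(d_0)$ products, and the Rayleigh–Ritz steps at most double this number.

We may therefore take $d_0=\lfloor c_1W\rfloor$ with a small constant $c_1>0$; in particular $l\le W<n$. By (13), the final error is at most $2^{-2^rd_0}$. Part (a) follows because $2^r\ge2^R/(16R)$ and $R=\sqrt{2\log W}+o(1)$.

(b) Let $z$ be a unit vector that is supported on the first $b+1$ coordinates and orthogonal to the initial block. Up to a phase, it is uniformly distributed on the unit sphere of $\mathbb C^{b+1}$, so $\Pr(|z_1|^2\le x)\le bx$. Hence $|z_1|\ge2^{-W}$ with probability at least $1-W4^{-W}\ge1-2^{-W}$. The vector $B^{-N}z$ is orthogonal to the final subspace, so on this event
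$$\varepsilon_k\ge\frac{|z_1|}{\|B^{-N}z\|_2}\ge|z_1|\,\sigma_{b+1}^N\ge2^{-W}2^{-DbN}\ge2^{-(D+1)W}.\qquad∎$$
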